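# A Short Proof of a Corrected Stability Condition for Non-binary Hybrid LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of a stability condition for hybrid LDPC ensembles on memoryless cyclic-symmetric channels. We assume finitely many node types, degrees at least two, and uniformly chosen linear edge labels. The error-free fixed point of density evolution is stable if an explicit matrix has spectral radius $r<1$, and unstable if $r>1$. The proof needs neither erasure decomposition nor large deviations. Sassatelli and Declercq stated the condition with a product $\Omega\Delta$ in place of $r$, and counted equality as unstable. We show that their statement is false in general. We recover it as printed for properly hybrid ensembles on binary-input symmetric channels when the node types at the two ends of an edge are independent.

## I. Introduction

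The stability condition of an LDPC ensemble tells whether belief propagation (BP) can remove a small residual error. Richardson, Shokrollahi and Urbanke [1] established it for binary codes, and Bennatan and Burshtein [2] for codes over finite fields. Related criteria appear in [3], [4], [5]. Hybrid LDPC codes, introduced by Sassatelli and Declercq [6], mix symbols of several orders in one codeword. The main theorem of [7] is a stability condition for these codes.

The difficult half of such a theorem is instability. In [1], [2] and [7], the messages are replaced by erasure-type messages through a degradation argument. Many iterations are then expanded to leading order in the erasure probability. Finally, a large-deviation lower bound is applied to a convolution power of the channel density.

Our aim is to remove all three steps. We follow the pairwise error as a function of the prior odds. A variable node of degree two convolves this function with an even measure. Near perfect decoding, a check node with $d$ inputs multiplies it by at least $d-o(1)$. Since cosines are eigenfunctions of even convolutions, a cosine lying below the function grows at each iteration.

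The theorem of [7] cannot be proved as printed, because it has counterexamples, even with strict inequality. We therefore prove its two assertions with a corrected parameter, and then deduce valid cases of the printed version. Our comments concern the arXiv text of [7].

Several ingredients are borrowed. The sufficiency proof is the Bhattacharyya argument of Khandekar [8], in the non-binary form of [3]. Spectral radii are familiar from multi-edge-type ensembles [9], [10]. Error curves indexed by a prior were used to study binary BP by Yu and Polyanskiy [11]. Kudekar and Urbanke [12] compare related curves with reference curves that an iteration reproduces up to scale, and they use Fourier analysis at the stability limit. Truncated cosines are classical comparison functions for spreading problems [13]. Our contribution is the check node inequality of Lemma 4, the instability proof built on it, and the correction of [7].

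Section II fixes the ensemble, and Section III gives four lemmas on messages. Section IV proves the stability condition, and Section V compares it with the printed one.

## II. Hybrid Ensembles and Their Density Evolution

Let $G(q_k)=(\mathbb Z/2\mathbb Z)^{p_k}$, where $q_k=2^{p_k}$. A variable node has type $v=(i,k)$ if it has degree $i$ and group $G(q_k)$. A check node has type $c=(j,l)$ if it has degree $j$ and group $G(q_l)$.

The fraction of edges joining these two types is $\pi(v,c)=\pi(i,j,k,l)$. Its marginals and conditionals are also written $\pi$. We assume that $\pi$ has finite support and that all degrees are at least two, and we keep only types of positive probability. (With noisy variable nodes of degree one, there is no error-free fixed point.)

Each edge has $q_k\le q_l$ and carries an independent, uniformly chosen, injective linear map $A:G(q_k)\to G(q_l)$. In particular, for $a\neq0$, the element $Aa$ is uniform on $G(q_l)\setminus\{0\}$. The *extension* of a probability vector by $A$ moves its entry at $a$ to position $Aa$, and puts zeros elsewhere.

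The channel is memoryless and cyclic-symmetric, with transition law $p(y|x)$ and symbol mapping $\delta$. Let $C_k$ be the random probability vector that it delivers when $0\in G(q_k)$ is sent. Density evolution maps the variable-to-check messages $R_{v,t}$ to $R_{v,t+1}$ as follows, with all draws independent.

- Draw $v'\sim\pi(\cdot|c)$ and extend $R_{v',t}$ by a random label. This gives the check input $X_{c,t}$.
- Convolve $j-1$ copies of $X_{c,t}$ on $G(q_l)$. This gives the check output $Y_{c,t}$.
- For $m=1,\dots,i-1$, draw $c_m\sim\pi(\cdot|v)$, a copy $Y^m$ of $Y_{c_m,t}$, and a label $B_m$. Truncate and multiply:

$$R_{v,t+1}(a)\ \propto\ C_k(a)\prod_{m=1}^{i-1}Y^m(B_ma). \tag{1}$$

The decoder uses the *channel start* $R_{v,0}=C_k$. Let $P_e(X)$ be the probability that the largest entry of $X$, with ties broken uniformly, is not at $0$. We put
$$P_e^t=\sum_v\pi(v)P_e(R_{v,t}).$$

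## III. Properties of the Messages

### A. Symmetry

Let $x$ be a random element of $G(q)$, and let $P$ be its posterior distribution given some observation. We call the vector $X(a)=P(x+a)$, and any vector with the same law, a *centred posterior*. Almost surely $X(0)>0$. A decision for the largest entry is correct with conditional probability $\max_aP(a)$, so
$$P_e(X)=1-\mathbb E\max_aX(a).$$

Cyclic symmetry says that the centred channel posterior of a uniform symbol has the same law whichever symbol is sent. Thus $C_k$ is a centred posterior. More generally, a *start* is any choice of the $R_{v,0}$ as centred posteriors of uniform symbols.

**Lemma 1.** *From any start, all the messages of Section II are centred posteriors. From the channel start, $P_e^t$ is non-increasing.*

*Proof.* Draw the computation tree of $t$ iterations, with its types and labels, and put independent uniform symbols on its variable nodes. Reveal the tree, the starting observations of the leaves, the channel outputs of the other variables, and the syndrome of every check.

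Consider a check with parent $x$ and children $x_n$. Its syndrome is $\tau=Bx+x'$, where $x'=\sum_nA_nx_n$. Given the observations in the children's subtrees, the posterior $P$ of $x'$ is the convolution of their extended posteriors. By induction, its centred version is $Y$.

These subtrees are independent of $x$. Hence the likelihood that the check assigns to the parent value $x+a$ is proportional to
$$P(\tau+B(x+a))=P(x'+Ba)=Y(Ba).$$
Bayes' rule now gives (1), with independent factors. With the channel start, a deeper tree only adds observations, so the optimal error probability cannot increase. ∎

For a nonnegative vector $X$ and $s\in\mathbb R$, put
$$F_s(X)=\sum_{a\ne b}\min\{e^{s/2}X(a),\,e^{-s/2}X(b)\}.$$
The *error curve* and the *Bhattacharyya sum* of a message are
$$f_X(s)=\mathbb E F_s(X),\qquad Z(X)=\mathbb E\sum_{a\ne b}\sqrt{X(a)X(b)}.$$
Like $P_e$, they are unchanged by extension and linear under mixtures of laws.

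**Lemma 2.** *If $X$ is a centred posterior on $G(q)$ and $g\ge0$ is measurable, then*
$$\mathbb E\sum_{a\ne0}g\Big(\frac{X(a)}{X(0)}\Big)=\mathbb E\sum_{a\ne b,\ X(a)>0}X(a)\,g\Big(\frac{X(b)}{X(a)}\Big). \tag{2}$$
*In particular,*
$$f_X(s)=\mathbb E\sum_{a\ne0}\min\Big\{e^{s/2},e^{-s/2}\frac{X(a)}{X(0)}\Big\},\qquad Z(X)=\mathbb E\sum_{a\ne0}\sqrt{\frac{X(a)}{X(0)}}. \tag{3}$$
*Moreover,*
$$P_e(X)\le f_X(0)\le Z(X)\le q^2\sqrt{P_e(X)}. \tag{4}$$

*Proof.* The left side of (2) is $\mathbb E\sum_{b\ne x}g(P(b)/P(x))$. Given the observation, $x=a$ with probability $P(a)$. This yields the right side with $P$ in place of $X$, and that sum is invariant under translation.

For (4), let $m=\max_aX(a)$. The terms of $F_0(X)$ in which $a$ is a fixed maximizer sum to $1-m$. Each term is at most $\sqrt{X(a)X(b)}\le\sqrt{1-m}$. Take expectations and apply Jensen's inequality. ∎

### B. Variable Nodes of Degree Two

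Define the channel parameters
$$S_k=Z(C_k)=\sum_{a\in G(q_k)\setminus\{0\}}\int\sqrt{p(y|\delta(a))\,p(y|\delta(0))}\,dy .$$
With $W_a=\log(C_k(0)/C_k(a))$, define a measure on $\mathbb R$ by
$$\mu_k(I)=\mathbb E\sum_{a\neq0}e^{-W_a/2}\,\mathbf 1\{W_a\in I\}.$$
Terms with $W_a=+\infty$ contribute zero, here and below.

**Lemma 3.** *The measure $\mu_k$ is even and has mass $S_k$. For $v=(2,k)$,*
$$f_{R_{v,t+1}}(s)=\sum_c\frac{\pi(c|v)}{q_l-1}\int f_{Y_{c,t}}(s+w)\,\mu_k(dw). \tag{5}$$

*Proof.* By (2),
$$\mu_k(I)=\mathbb E\sum_{a\ne b}\sqrt{C_k(a)C_k(b)}\;\mathbf 1\Big\{\log\frac{C_k(a)}{C_k(b)}\in I\Big\}.$$
This gives the mass, and exchanging $a$ and $b$ gives evenness. For (5), insert (1) into (3) and use
$$\min\{e^{s/2},e^{-s/2}e^{-w}y\}=e^{-w/2}\min\{e^{(s+w)/2},e^{-(s+w)/2}y\}$$
with $w=W_a$ and $y=Y(Ba)/Y(0)$. Then average over the $q_l-1$ equally likely values of $Ba$. ∎

### C. Check Nodes

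**Lemma 4.** *Let $Y$ be the convolution of $d$ independent copies $X^1,\dots,X^d$ of a centred posterior $X$, and let $\eta=\sqrt{P_e(X)}$. Then $f_Y\ge f_X$ everywhere, and*
$$f_Y(s)\ge d\,(1-\eta)^{2d-2}f_X(s)\qquad\text{whenever } d\,e^{|s|}\eta\le1-\eta .$$

*Proof.* The function $F_s$ is monotone, homogeneous, superadditive and invariant under translation. Since $Y$ is a convex combination of translates of $X^n$, we have $F_s(Y)\ge F_s(X^n)$ for each $n$. This gives the first claim.

Call a probability vector *sharp* if it has an entry at least $1-\eta$. We show that
$$F_s(Y)\ge(1-\eta)^{d-1}\sum_{n=1}^dF_s(X^n)\,\mathbf 1\{X^m\text{ is sharp for all }m\ne n\}. \tag{6}$$
If some input is not sharp, at most one term is nonzero, and the preceding bound applies.

If all inputs are sharp, translate them so that their largest entries are at $0$. Let $\tilde X^n$ be $X^n$ with its entry at $0$ divided by $d$. That entry is still at least $(1-\eta)/d\ge e^{|s|}\eta$, so every minimum involving it is attained by the other argument. Hence $F_s(\tilde X^n)=F_s(X^n)$.

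Keeping only the terms of the convolution with at most one nonzero index, we get, entry by entry,
$$Y\ \ge\ \sum_n\tilde X^n\prod_{m\ne n}X^m(0)\ \ge\ (1-\eta)^{d-1}\sum_n\tilde X^n .$$
Superadditivity gives (6). By Markov's inequality, each input is sharp with probability at least $1-\eta$. Taking expectations in (6) ends the proof. ∎

## IV. The Stability Condition

Define a nonnegative matrix, indexed by the variable types $v=(i,k)$ and $v'$, by
$$M(v,v')=\mathbf 1\{i=2\}\;S_k\sum_{c=(j,l)}\pi(c|v)\,\frac{j-1}{q_l-1}\,\pi(v'|c).$$
Let $r$ be its spectral radius. We use the Perron–Frobenius theorem in this form: a nonnegative square matrix has a nonzero nonnegative eigenvector whose eigenvalue is its spectral radius.

**Theorem.** *Consider an ensemble and a channel as in Section II.*

- *If $r>1$, there is $\xi>0$ such that, from the channel start, $P_e^t>\xi$ for all $t$. Moreover, $P_e^t\not\to0$ from every start in which $P_e(R_{v,0})>0$ whenever $S_k>0$.*
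- *If $r<1$, there is $\xi>0$, depending only on the ensemble and the channel, such that from every start, $P_e^t<\xi$ for some $t$ implies $P_e^t\to0$.*

**Proof.**

*Necessity.* Let $r>1$. Take a start as in the statement, and suppose that $P_e^t\to0$. Choose $u\ge0$, $u\ne0$, with $Mu=ru$. Note that $u_v>0$ forces $i=2$ and $S_k>0$.

Fix $\gamma\in(1,r)$. By dominated convergence, there is $K>0$ such that
$$r\int_{|w|\le2K}\cos(w/K)\,\mu_k(dw)\ \ge\ \gamma S_k\qquad\text{for all }k. \tag{7}$$
Since $P_e(X_{c,t})\to0$, Lemma 4 provides numbers $\kappa_t>0$, with $\kappa_t\to1$, such that
$$f_{Y_{c,t}}(s)\ \ge\ \kappa_t\,(j-1)\sum_{v'}\pi(v'|c)\,f_{R_{v',t}}(s)\qquad\text{for all }c\text{ and }|s|\le4K. \tag{8}$$

We claim that
$$f_{R_{v,t}}(s)\ \ge\ \alpha_t\,u_v\cos(s/K)\qquad\text{for all }v\text{ and }|s|\le4K, \tag{9}$$
where $\alpha_0>0$ is small and $\alpha_{t+1}=\gamma\kappa_t\alpha_t$. For $t=0$ this holds because, by (4), $f_{R_{v,0}}(s)\ge e^{-2K}P_e(R_{v,0})$, which is positive when $u_v>0$.

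For the induction step we may assume $u_v>0$ and $\cos(s/K)>0$, since error curves are nonnegative. The cosine is negative on $[2,4]$, so $|s|<2K$. Restrict the integral in (5) to $|w|\le2K$, and apply (8) and (9):
$$
\begin{aligned}
f_{R_{v,t+1}}(s)&\ge\kappa_t\alpha_t\frac{(Mu)_v}{S_k}\int_{|w|\le2K}\cos\frac{s+w}{K}\,\mu_k(dw)\\
&=\kappa_t\alpha_t\frac{r\,u_v}{S_k}\,\cos\frac sK\int_{|w|\le2K}\cos\frac wK\,\mu_k(dw)\\
&\ge\alpha_{t+1}u_v\cos\frac sK .
\end{aligned}
$$
The equality holds because $\mu_k$ is even, and the last step is (7). This proves (9).

Now $\gamma\kappa_t\to\gamma>1$, so $\alpha_t\to\infty$. At $s=0$, (9) then contradicts the bound $f_{R_{v,t}}(0)\le q_k^2$. Thus $P_e^t\not\to0$.

By (4), the channel start is one of the starts considered. For this start $P_e^t$ is non-increasing, so its limit is positive. Take $\xi$ to be half of that limit.

*Sufficiency.* Let $r<1$. If $Y$ is the convolution of $X^1,\dots,X^d$, then $Y(0)\ge\prod_nX^n(0)$. Subadditivity of the square root gives
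$$\sum_b\sqrt{\frac{Y(b)}{Y(0)}}\ \le\ \prod_n\sum_a\sqrt{\frac{X^n(a)}{X^n(0)}} .$$
By (3) and independence, $1+Z(Y_{c,t})\le(1+Z(X_{c,t}))^{j-1}$. Inserting (1) into (3), we find that $z_t=(Z(R_{v,t}))_v$ satisfies $z_{t+1}\le\Phi(z_t)$, where
$$\Phi_v(z)=S_k\left[\sum_c\pi(c|v)\,\frac{\big(1+\sum_{v'}\pi(v'|c)z_{v'}\big)^{j-1}-1}{q_l-1}\right]^{i-1}.$$
This polynomial map has nonnegative coefficients, no constant term, and linear part $M$.

Fix $\gamma\in(r,1)$ and put $u=\sum_{n\ge0}\gamma^{-n}M^n\mathbf 1$. Then $u\ge\mathbf 1$ and $Mu=\gamma(u-\mathbf 1)$. Hence there is $\alpha_0>0$ with $\Phi(\alpha u)\le\gamma\alpha u$ for $0\le\alpha\le\alpha_0$.

Take $\xi=\alpha_0^2\min_v\pi(v)/q_k^4$. By (4), $P_e^t<\xi$ implies $z_t\le\alpha_0u$. Therefore $z_{t+n}\le\gamma^n\alpha_0u$, and (4) gives $P_e^{t+n}\to0$. ∎

## V. Analysis of the Condition

The parameters of [7] are
$$\Omega=\sum_{j,k,l}\pi(2,j,k,l)\frac{q_k-1}{q_l-1}(j-1),\qquad \Delta=\sum_{k,l}\pi(k,l)\frac{S_k}{q_l-1}.$$
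The theorem printed there makes two assertions about the channel start. In both, $\xi$ may depend on the ensemble and the channel.

- **(A)** If $\Omega\Delta\ge1$, there is $\xi>0$ such that $P_e^t>\xi$ for all $t$.
- **(B)** If $\Omega\Delta<1$, there is $\xi>0$ such that $P_e^t<\xi$ for some $t$ implies $P_e^t\to0$.

Call $\pi$ a *product* if $\pi(v,c)=\pi(v)\pi(c)$. This holds whenever there is one check type, as in the examples of [7]. In this case $M$ has rank at most one, so $r$ is its trace:
$$r=\sum_{j,k,l}\pi(2,j,k,l)\,(j-1)\,\frac{S_k}{q_l-1}. \tag{10}$$
The correct parameter is thus a single average over the edges, whereas $\Omega\Delta$ is a product of two averages.

**Corollary.** *Under the assumptions of Section II:*

1. *Assertion (B) holds as printed.*
2. *If $\pi$ is a product and all groups have the same order, then $r=\Omega\Delta$. Hence (A) holds when $\Omega\Delta>1$.*
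3. *Suppose that $\pi$ is a product, that some edge type has $q_k<q_l$, and that symbols are sent bit by bit over a binary-input symmetric memoryless channel. Then (A) holds as printed, including equality.*

*Proof.* 1) By Lemma 1, $P_e^t$ decreases to a limit. If the limit is zero, any $\xi$ works. Otherwise take $\xi$ equal to the limit.

2) This follows from (10) and the Theorem.

3) Let $\beta\le1$ be the Bhattacharyya parameter of the binary channel, so that $S_k=(1+\beta)^{p_k}-1$. Since $\Omega\Delta\ge1$, both $\beta$ and $\Omega$ are positive. The ratio
$$\frac{S_k}{q_k-1}=\beta\,\frac{\sum_{0\le n<p_k}(1+\beta)^n}{\sum_{0\le n<p_k}2^n}$$
is a weighted average of the first $p_k$ terms of the non-increasing sequence $\beta((1+\beta)/2)^n$. It therefore takes its least value $\theta$ at the largest variable order $q_*$. By (10), $r\ge\Omega\theta$.

Because $\pi$ is a product, every edge has $q_k\le q_*\le q_l$. Thus $S_k/(q_l-1)\le\theta$, with strict inequality when $q_k<q_l$. Hence $\Delta<\theta$ and $r>\Omega\Delta\ge1$, and the Theorem applies. ∎

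**Remark 1: (A) is false in general.** We give three counterexamples. In the first two, the variables of the recursions are erasure probabilities.

*(a) Equality.* Take the binary $(2,3)$-regular ensemble on the erasure channel BEC$(1/2)$. Then $\Omega\Delta=r=1$. However, $x_{t+1}=x_t-x_t^2/2$, so $x_t\to0$.

*(b) Dependent types.* Take a binary ensemble on BEC$(1/2)$ whose degree pairs $(i,j)=(2,2),(2,17),(D,17)$ have probabilities $1/2,\ 1/10,\ 2/5$. Then $\Omega\Delta=21/20$. Let $x$ and $y$ refer to the messages leaving variables of degrees $2$ and $D$. One iteration gives
$$x'=\frac{5x+e}{12},\qquad y'=\frac{e^{D-1}}2,\qquad\text{where } e=1-\Big(1-\frac{x+4y}5\Big)^{16}.$$
We have $e\le\frac{16}5(x+4y)$. Also $e\le1-2^{-16}$, since $x,y\le1/2$. For a sufficiently large fixed $D$, it follows that $4y'\le e/12$, and so
$$x'+4y'\le\frac{5x}{12}+\frac e6\le\frac{19}{20}(x+4y).$$
Thus $P_e^t\to0$.

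*(c) One check type.* Let all checks have degree $38$ and group $G(4)$. Attach half of the edges to degree-two variables in $G(2)$, and half to degree-$D$ variables in $G(4)$. The channel takes two bits, delivers the first and erases the second. Symbols of $G(2)$ use the first bit. Then $\Omega=37/6$ and $\Delta=1/6$, so $\Omega\Delta>1$.

Let $x_t$ be the probability that a variable in $G(4)$ sends a message other than a point mass. Then
$$x_{t+1}\le\big(1-(1-x_t/2)^{37}\big)^{D-1}\le\tfrac{37}2(1-2^{-37})^{D-2}\,x_t .$$
For large $D$, again $P_e^t\to0$.

**Remark 2: $\Omega\Delta<1$ does not imply stability.** The proof of (B) did not use its hypothesis, because a constant chosen for a single trajectory can make the assertion vacuous. For this reason, the second part of the Theorem gives one $\xi$ for all starts.

In that stronger sense, $\Omega\Delta<1$ is not sufficient. Consider the rate-one-half $G(2)$–$G(4)$ ensemble of [7, Section V]. Its variables have degree $2$, its checks have degree $6$, and two thirds of its edges meet binary variables. On the Gaussian channel with $\sigma^2=1$, we have $\beta=e^{-1/2}$ and
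$$\Omega=\frac{25}9,\qquad\Delta=\frac{4\beta+\beta^2}9,\qquad\Omega\Delta\approx0.86,\qquad r=5\Delta\approx1.55 .$$
By the Theorem, its error-free fixed point is unstable.

**Remark 3: the value $r=1$ does not decide stability.** Example (a) has $r=1$ and converges to zero. Now take a binary ensemble on BEC$(2/3)$ with check degree $4$, whose edges are split equally between variable degrees $2$ and $3$. Again $r=1$, but $x_{t+1}=x_t+2x_t^2+O(x_t^3)$, so no positive trajectory tends to zero. Neither strict inequality in the Theorem can therefore be relaxed.
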